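# The Cost of Over-Optimizing a Block: Tight Bounds for Reshuffled BAdam with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how many block-epochs BAdam needs to find a $\delta$-stationary point of a smooth nonconvex loss. We assume exact gradients, a fixed partition and a constant learning rate, and we take the worst case over all dimensions. For $D\ge3$ randomly reshuffled blocks, our upper and lower bounds match in $D$, the number $K$ of inner steps, the learning rate, and Adam's stability constant $\lambda$. The upper bound needs a cap on the learning rate that is independent of $K$. The lower bound needs none. The best tuning takes $\Theta(\sqrt{1+\delta/\lambda}\,L\Delta/\delta^2)$ block-epochs, where $L$ is the smoothness constant and $\Delta$ is the initial gap. Longer inner loops increase this number, by a factor that grows to order $D$. For $\delta\le\lambda$ and sufficiently long inner loops, we also construct one loss of polynomial dimension on which every sequence of block permutations is $\Omega(D)$ times slower than sampling blocks with replacement.

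## 1 Introduction

BAdam, proposed by Luo, Yu and Li [1], finetunes a large language model one block of parameters at a time. It runs $K$ Adam steps on the active block, discards the optimizer states, and moves on. Each of the $D$ blocks is visited once per block-epoch, and the main experiments in [1] reshuffle the order at random.

**Backgrounds.** For exact gradients, [1, Appendix D] gives an $O(\delta^{-2})$ complexity bound. It requires a learning rate of order at most $1/K^2$. The bound grows with $K$, with a gradient bound $G$, and with $\lambda^{-2}$. No lower bound accompanies it.

The same paper makes two empirical remarks. It cautions that a large $K$ may over-optimize a block [1, Appendix B.2], and it finds that ascending, descending and reshuffled orders behave alike [1, Appendix C.1]. A long inner loop can obviously waste steps. We ask whether it can also increase the number of *block-epochs*, and whether reshuffling prevents this.

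**Main results.** Let $\alpha$ be the learning rate, and put
$$
\eta=\frac{\alpha}{\lambda},\qquad \tau=L\eta K,\qquad \rho=1+\frac{\delta}{\lambda},\qquad H=\frac{L\Delta}{\delta^2}.
$$
We call $\tau$ the *visit length*. All results assume exact gradients and that $H$ exceeds an absolute constant. Upper bounds also assume $L\eta\le(1-\beta_1)/(1+\beta_1)$.

- **(C.1)** With random reshuffling and $D\ge3$, the worst-case expected number of block-epochs is
$$\Theta\Big(\big(\rho/\tau+\min\{\tau,D\sqrt\rho\}\big)H\Big).$$
Optimizing the hyperparameters gives $\Theta(\sqrt\rho\,H)$. Thus the dependence on $\lambda$ in [1] improves from $\lambda^{-2}$ to $\lambda^{-1/2}$, and no further.

- **(C.2)** Sampling with replacement needs $\Theta((\rho/\tau+\sqrt\rho)H)$ block-epochs, so long visits do not hurt it. For $\delta\le\lambda$ and $D\ge3$, we construct a single loss on which *every* sequence of permutations needs $\Omega(\min\{\tau,D\}H)$ block-epochs. This includes sequences chosen with full knowledge of the loss.

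- **(C.3)** For any order chosen independently of the loss, we give an upper bound and, for long visits, a lower bound in terms of one statistic. It is the conditional probability of the least likely next block, excluding the block just visited.

| Order | Block-epochs divided by $H$ | The lower bound holds for |
|---|---|---|
| Bound of [1], with its learning rate | $O(\sqrt D\,GK/\lambda+D^{1/4}G^2/\lambda^2)$ | no lower bound given |
| With replacement | $\Theta(\rho/\tau+\sqrt\rho)$ | all orders |
| Random reshuffling | $\Theta(\rho/\tau+\min\{\tau,D\sqrt\rho\})$ | all random sequences of permutations |
| Ascending or descending | $\Omega(\rho/\tau+\tau)$ and $O(\rho/\tau+D\tau)$ | all fixed sequences of permutations |

*Table 1: Complexity summary for $D\ge3$ and orders chosen independently of the loss. In the first row, all block smoothness constants are set to $L$.*

## 2 The Complexity of BAdam

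### 2.1 Algorithm Description and Complexity Result

We minimize $\mathcal L(\theta)$ over $\theta=(\theta_1,\dots,\theta_D)$, starting from $\theta^0$. The hyperparameters are $\alpha,\lambda>0$, $\beta_1,\beta_2\in[0,1)$ and an integer $K\ge1$.

**Visits.** A *visit* to block $i$ starts at the current point $x_0$. For $k=1,\dots,K$, it computes $g_k=\nabla_i\mathcal L(x_{k-1})$ and updates block $i$ by
$$
\hat m_k=\sum_{j\le k}\frac{(1-\beta_1)\beta_1^{k-j}}{1-\beta_1^k}g_j,\qquad
\hat v_k=\sum_{j\le k}\frac{(1-\beta_2)\beta_2^{k-j}}{1-\beta_2^k}g_j^2,\qquad
x_k=x_{k-1}-\frac{\alpha\hat m_k}{\sqrt{\hat v_k}+\lambda}.
$$
Operations are coordinatewise. This is Algorithm 1 of [1] with exact gradients.

The weights in each sum add up to one. Hence a coordinate whose partial derivative stays at $-s\le0$ from the start of the visit advances by exactly $\alpha s/(s+\lambda)$ per step. In particular, it does not move if $s=0$.

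**Orders.** An *order* is a possibly random sequence $i_1,i_2,\dots$ of blocks. It is cut into *block-epochs* of $D$ visits. An order is *oblivious* if its law does not depend on the loss. It is *sweeping* if every block-epoch is a permutation. Random reshuffling uses independent uniform permutations, and sampling with replacement uses independent uniform $i_n$.

**Complexity measure.** Let $N_\delta$ be the least $n\ge0$ such that an iterate with $\|\nabla\mathcal L\|\le\delta$ has appeared by the end of visit $n$. Inner iterates count. Put $T_\delta=\lceil N_\delta/D\rceil$.

**Theorem 2.1 (informal).** *Let $D\ge3$, let $H$ be large enough, and let $L\eta\le(1-\beta_1)/(1+\beta_1)$. Over smooth losses of arbitrary dimension, the worst-case value of $\mathbb E T_\delta$ is as in the last three rows of Table 1. Up to absolute constants, sampling with replacement is optimal among oblivious orders, and random reshuffling is optimal among oblivious sweeping orders.*

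The formal theorems are in Appendix A, and their proofs are in Appendices B–D.

### 2.2 Analysis of the Inner Steps and the Ordering Scheme

**The choice of $K$.** Fix $\beta_1$ and take the largest admissible learning rate, so that $\tau=\Theta(K)$. Random reshuffling then has three regimes.

1. For $K\le\sqrt\rho$, it needs $\Theta(\rho H/K)$ block-epochs. Extra inner steps save block switches without changing the order of the total gradient count.
2. For $\sqrt\rho\le K\le D\sqrt\rho$, it needs $\Theta(KH)$ block-epochs. The total gradient count grows like $K^2$.
3. For larger $K$, it needs $\Theta(D\sqrt\rho H)$ block-epochs.

**The learning rate.** With block smoothness constants equal to $L$, the learning rates covered by [1] have $\tau\le1/(2K)$. Our lower bound $\Omega(\rho H/\tau)$ shows that a factor $K$ is unavoidable in that range. For $\delta\le\lambda$, choosing $\tau=\Theta(1)$ removes it.

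**The ordering scheme.** At $\tau=\Theta(\sqrt\rho)$, reshuffling and sampling with replacement are equivalent up to constants. They separate only when visits are too long.

## 3 Hard Instances

This section outlines the constructions. The proofs are in the appendices.

**Hiding the gradient.** Take three blocks $(x_i,w_i)$, started at zero and visited cyclically, and consider
$$
-\varepsilon(x_1+x_2+x_3)+L\big[w_1(x_2-x_3)+w_2(x_1-x_3-\ell)+w_3(x_1-x_2)\big].
$$
Choose $\varepsilon$ so that each visit moves $x_i$ by $\ell$. The derivative in $w_i$ then vanishes whenever block $i$ is active, so $w$ never moves. Yet the gradient in $w$ always has norm at least $L\ell/\sqrt3$.

For $\ell$ of order $\delta/L$ and $\varepsilon\le\lambda$, a visit lowers the loss by only $O(\delta^2/(L\tau))$. The active block drifts down a gentle slope, and the drift passes a large gradient between inactive blocks.

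**Hiding from a random order.** Reshuffling makes the next block unpredictable, but a block that has been visited is safe until the block-epoch ends. We move the large gradient into the first block visited. It is at risk only during the first two visits, each time with probability $O(1/D)$.

**The factor $\sqrt\rho$.** When the large gradient is found, Adam's normalization limits the gain. We concentrate it on one coordinate, where it is normalized. A smaller gradient, spread over many coordinates, is not normalized. It moves the iterate quickly and switches the large gradient off. The loss then falls by only $O(\delta^2/(L\sqrt\rho))$.

## 4 Brief Literature Review

The closest earlier phenomenon is Powell's example [2], in which exact cyclic minimization over three coordinates stays away from stationary points. The idea of keeping the gradient in inactive coordinates comes from there. Grippo and Sciandrone [3] showed that two blocks do not have this defect. Our bounds quantify it for finite inner loops and random orders.

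For one gradient step per visit, complexity bounds are known for sampling with replacement [4] and for cyclic orders [5, 6]. Seraghiti [7] gives nonconvex upper bounds for a block version of AdaGrad. Sun and Ye [8] separate cyclic from randomized coordinate descent on quadratics.

Permutations are known to perform well on structured quadratics [9, 10]. Li and Sun [11] recently proved that they match sampling with replacement on all smooth strongly convex losses, with one coordinate step per visit. We show that this parity fails by a factor $\Theta(D)$ for nonconvex losses and long visits. We know of no earlier separation of this kind, or of tight bounds in $K$ and $\lambda$ for BAdam with exact gradients.

The general first-order lower bound $\Omega(H)$ is due to Carmon et al. [12]. It does not involve $K$, $\lambda$ or the order. We borrow from such chain constructions the device of activating new coordinates one after another. Our extension lemma is a version, with weaker constants, of interpolation results of Wells [13] and Drori and Shamir [14]. We prove it by Lasry–Lions regularization [15]. Comparing block gradients with the gradient at the start of a sweep follows [5].

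## 5 Conclusion and Discussions on Limitations

We have determined the worst-case complexity of reshuffled BAdam with exact gradients, under a cap on the learning rate. Over-optimizing a block can increase the number of block-epochs. Reshuffling limits the increase to a factor of order $D$, and sampling with replacement removes it.

**Limitations.** We do not treat stochastic gradients, changing partitions or learning rate schedules. For deterministic orders, our bounds differ by a factor of up to $D$. The hard losses are nonconvex and depend on the hyperparameters. Those in Appendix C can have exponential dimension, whereas the one in Appendix D has polynomial dimension but needs $\delta\le\lambda$. The constants are not optimized, and we make no claim that language model losses behave like these examples.

## A Formal Statements

The letters $c,C$ and all implied constants are positive and absolute.

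**Assumption A.1.** The gradient of $\mathcal L$ is $L$-Lipschitz, and $\mathcal L(\theta^0)-\inf\mathcal L\le\Delta$.

Such a loss is called *admissible*. For given hyperparameters and a given order, $\mathcal T$ denotes the supremum of $\mathbb ET_\delta$ over admissible losses with $D$ blocks of arbitrary finite sizes.

**Assumption A.2 (for upper bounds only).** $L\eta\le(1-\beta_1)/(1+\beta_1)$.

Write $\Lambda=\rho/\tau+\sqrt\rho$.

**Theorem A.3 (upper bounds).** *Under Assumption A.2:*

- *(a) Sampling with replacement has $\mathcal T\le1+48\Lambda H$.*
- *(b) Random reshuffling has $\mathcal T\le C(\rho/\tau+\min\{\tau,D\sqrt\rho\})H$.*
- *(c) Every sweeping order has $\mathcal T\le C(\rho/\tau+D\tau)H$.*

**Theorem A.4 (lower bounds).** *Let $H\ge18$. For all hyperparameters and every oblivious order:*

- *(a) If $D\ge2$, then $\mathcal T\ge c\Lambda H$.*
- *(b) If $D\ge3$ and the order is sweeping, then $\mathcal T\ge c(\rho/\tau+\min\{\tau,D\sqrt\rho\})H$.*
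- *(c) If $D\ge3$ and the order is sweeping and deterministic, then $\mathcal T\ge c(\rho/\tau+\tau)H$.*

**Corollary A.5 (best tuning).** *For $D\ge2$, $H\ge18$ and random reshuffling, $\inf_{\alpha,K}\mathcal T=\Theta(\sqrt\rho H)$ for all $\beta_1,\beta_2$.*

*Proof.* The lower bound is Theorem A.4(a). For the upper bound, take equality in Assumption A.2 and $K=\lceil\sqrt\rho/(L\eta)\rceil$. Then $\sqrt\rho\le\tau\le2\sqrt\rho$, and Theorem A.3(b) applies. ∎

**Theorem A.6 (one loss for all permutations).** *Let $D\ge3$, $\delta\le\lambda$ and $H\ge C$. For all hyperparameters, there is an admissible loss of dimension $O(D^3H)$ on which every sequence of permutations has $T_\delta\ge c\min\{\tau,D\}H$.*

If also $\tau\ge D$ and Assumption A.2 holds, sampling with replacement has $\mathbb ET_\delta=O(H)$ on this loss.

For an oblivious order, define the *exposure* of visit $n$ by
$$
p_n=\min_{j\ne i_{n-1}}\mathbb P(i_n=j\mid i_1,\dots,i_{n-1}).
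$$
For $n=1$, the minimum is over all blocks.

**Theorem A.7 (general orders).** *Let $D\ge2$ and let the order be oblivious.*

- *(a) Under Assumptions A.1 and A.2, $\mathbb E\sum_{n\le N_\delta}p_n\le48\Lambda H$.*
- *(b) Suppose $H\ge18$, $\tau\ge512D$, and an integer $N\ge1$ satisfies $\mathbb E\sum_{n\le N}(1/\tau+p_n/\sqrt\rho)\le2^{-24}H$. Then some admissible loss has $\mathbb P(N_\delta>N)\ge1/2$.*

As $\tau\to\infty$, both parts place the threshold at a total exposure of order $\sqrt\rho H$. Alternating between two blocks has $p_n=1$ for $n\ge2$, while cycling through three has $p_n=0$. This mirrors the contrast between [3] and [2].

## B Convergence Analysis

Assumptions A.1 and A.2 hold throughout this appendix. Consider one visit, and let $U=\mathcal L(x_0)-\mathcal L(x_K)$. Put $g_{K+1}=\nabla_i\mathcal L(x_K)$ and $\Gamma=\max_{k\le K+1}\|g_k\|$.

**Lemma B.1 (descent in one visit).** *We have $U\ge0$, and*
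$$
\|x_k-x_l\|^2\le2|k-l|\eta U,\qquad \sum_{k\le K}\|g_k\|^2\le8(1+\Gamma/\lambda)U/\eta .
$$

*Proof.* Let $d_k=x_k-x_{k-1}$ and $A=-\sum_k\langle\hat m_k,d_k\rangle$. Every denominator in the update lies in $[\lambda,\lambda+\Gamma]$, so
$$
\sum_k\|d_k\|^2\le\eta A,\qquad \sum_k\|\hat m_k\|^2\le(1+\Gamma/\lambda)A/\eta .
$$
Summation by parts gives
$$
g_k-\hat m_k=\sum_{j<k}\beta_1^{k-j}\frac{1-\beta_1^j}{1-\beta_1^k}(g_{j+1}-g_j).
$$
Hence $\|g_k-\hat m_k\|\le L\sum_{j<k}\beta_1^{k-j}\|d_j\|$. By Young's convolution inequality,
$$
\Big(\sum_k\|g_k-\hat m_k\|^2\Big)^{1/2}\le\frac{L\beta_1}{1-\beta_1}\sqrt{\eta A}\le\sqrt{A/\eta}.
$$
Smoothness and Cauchy–Schwarz now yield
$$
U\ge-\sum_k\langle g_k,d_k\rangle-\frac L2\sum_k\|d_k\|^2\ge A-L\eta\Big(\frac{\beta_1}{1-\beta_1}+\frac12\Big)A\ge\frac A2 .
$$
The first claim follows by Cauchy–Schwarz. The second follows from $\|g_k\|^2\le2\|\hat m_k\|^2+2\|g_k-\hat m_k\|^2$. ∎

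**Lemma B.2 (a large active gradient forces progress).** $\min\{\Gamma,\delta\}^2\le24L\Lambda U$.

*Proof.* We may assume $\Gamma>0$. Let $r=\min\{K,\lceil\sqrt\rho/(L\eta)\rceil\}$ and $s=L\eta r$. Then $\min\{\tau,\sqrt\rho\}\le s\le2\sqrt\rho$.

At least $r$ indices in $\{1,\dots,K\}$ lie within distance $r$ of an index attaining $\Gamma$. By Lemma B.1, one of them has $\|g_k\|^2\le8(1+\Gamma/\lambda)U/(r\eta)$. Therefore
$$
\Gamma^2\le2\|g_k\|^2+4L^2r\eta U\le L\Big(\frac{16(1+\Gamma/\lambda)}{s}+4s\Big)U.
$$
Multiply by $\min\{1,\delta^2/\Gamma^2\}$. Since $(1+\Gamma/\lambda)\min\{1,\delta^2/\Gamma^2\}\le\rho$, we get $\min\{\Gamma,\delta\}^2\le L(16\rho/s+4s)U\le24L\Lambda U$. ∎

Put $\phi(y)=\min\{\|y\|,\delta\}$. This function is 1-Lipschitz, and $\|\nabla\mathcal L\|>\delta$ implies $\sum_j\phi(\nabla_j\mathcal L)^2\ge\delta^2$. Let $U_n$ be the decrease during visit $n$, with $U_0=0$. Then $\sum_nU_n\le\Delta$.

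*Proof of Theorem A.7(a).* The event $n\le N_\delta$ is determined by the first $n-1$ visits. On this event, visit $n$ starts at a point with gradient norm above $\delta$.

Apply Lemma B.2 to visit $n-1$ for block $i_{n-1}$, and to each possible visit $n$ for the other blocks. This gives
$$
p_n\delta^2\le24L\Lambda\big(U_{n-1}+\mathbb E[U_n\mid i_1,\dots,i_{n-1}]\big).
$$
Sum over $n\le N_\delta$ and take expectations. ∎

*Proof of Theorem A.3.* Part (a) follows from Theorem A.7(a) with $p_n=1/D$.

For the other parts, condition on the past at the start of a block-epoch whose initial gradient $V$ satisfies $\|V\|>\delta$. Number its visits $1,\dots,D$. Let $y_n$ be the point where visit $n$ starts, and let $\bar U=\sum_{n\le D}U_n$.

The visits move distinct blocks, so Lemma B.1 gives $\|\nabla\mathcal L(y_n)-V\|^2\le2L\tau\bar U$. By Lemma B.2,
$$
\phi(V_{i_n})^2\le48L\Lambda U_n+2\|(\nabla\mathcal L(y_n)-V)_{i_n}\|^2. \tag{1}
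$$
Summing over $n$ gives $\delta^2\le L(48\Lambda+4D\tau)\bar U$ for every permutation.

Under reshuffling, the left side of (1) has expectation at least $\delta^2/D$. For $n\le\lceil D/2\rceil$, the block $i_n$ is conditionally uniform on at least $D/2$ blocks. The last term of (1) then has expectation at most $8L\tau\mathbb E\bar U/D$. Summing over these $n$ gives
$$
\delta^2\le L(96\Lambda+8\tau)\mathbb E\bar U .
$$
Lemma B.2, applied to the first visit alone, also gives $\delta^2\le24DL\Lambda\mathbb E\bar U$.

Now sum over block-epochs $t\le T_\delta$. Every sweeping order has $\mathcal T\le(48\Lambda+4D\tau)H$, and reshuffling has
$$
\mathcal T\le\min\{96\Lambda+8\tau,\;24D\Lambda\}H.
$$
Since $2\sqrt\rho\le\rho/\tau+\tau$, this proves (c), and it proves (b) for $\tau\le D\sqrt\rho$. For larger $\tau$, use $\Lambda\le2\sqrt\rho$. ∎

## C Lower Bound Analysis

### C.1 Extending prescribed gradients

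**Lemma C.1 (extension).** *Suppose a nonempty family of triples $(z,g,f)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfies $f-\|g\|^2/L\ge-\Delta$ and, for all pairs,*
$$
\|g-g'\|\le\tfrac L{16}\|z-z'\|,\qquad |f'-f-\langle g,z'-z\rangle|\le\tfrac L{16}\|z-z'\|^2. \tag{2}
$$
*Then some function $F\ge-\Delta$ with $L$-Lipschitz gradient has $F(z)=f$ and $\nabla F(z)=g$ for every triple.*

*Proof.* Put $q_z^\pm(y)=f+\langle g,y-z\rangle\pm\frac L4\|y-z\|^2$. With $r=\|y-z\|$ and $r'=\|y-z'\|$, condition (2) gives
$$
q_z^+(y)-q_{z'}^-(y)\ge-\tfrac L8(r+r')^2+\tfrac L4(r^2+r'^2)\ge0 .
$$
Also $q_z^+\ge-\Delta$. So $u=\max\{-\Delta,\sup_zq_z^-\}$ lies below every $q_z^+$, and $u+\frac L4\|\cdot\|^2$ is convex. Define
$$
u^\sharp(y)=\sup_x\big[u(x)-\tfrac L2\|x-y\|^2\big],\qquad F(x)=\inf_y\big[u^\sharp(y)+\tfrac L2\|x-y\|^2\big].
$$
Clearly $F\ge u$. Choosing $y=x-\nabla q_z^+(x)/L$ and using $u\le q_z^+$ shows $F(x)\le q_z^+(x)$.

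The function $F-\frac L2\|\cdot\|^2$ is an infimum of affine functions, so it is concave. Substituting $x=v+2y/3$ in the supremum expresses $u^\sharp(y)+\frac L6\|y\|^2$ as a supremum over $v$ of convex functions of $y$. Hence
$$
F(x)+\tfrac L4\|x\|^2=\inf_y\big[u^\sharp(y)+\tfrac L6\|y\|^2+\tfrac{3L}4\|x-\tfrac23y\|^2\big]
$$
is convex. Both functions $\frac L2\|\cdot\|^2\pm F$ are therefore convex, which means that $F$ has an $L$-Lipschitz gradient. Finally, $q_z^-\le F\le q_z^+$ fixes the value and gradient of $F$ at $z$. ∎

### C.2 From a hiding plan to a loss

A *plan* uses a set $\mathcal B$ of $b\ge2$ blocks and a rooted tree of words over $\mathcal B$, with all leaves at depth $N$. A word $h$ lists successive visits to $\mathcal B$, and $j(h)$ denotes its last letter. Each level is declared *long* or *short*, and level 0 is long. Each vertex has a *hiding block* $z(h)\in\mathcal B$, subject to two rules.

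- **(P1)** $z(h)\ne j(h)$ unless $h$ is the root.
- **(P2)** If $h$ is on a short level, it has the same hiding block as its parent, and no child of $h$ ends in $z(h)$.

An edge $h\to h'$ is a *catch* if $j(h')=z(h)$. By the rules, both ends of a catch lie on long levels. The *cost* of a leaf is
$$
\frac{N_{\rm long}+N_{\rm short}/b}{\tau}+\frac{N_{\rm catch}}{\sqrt\rho}.
$$
Here the first two counts refer to levels $1,\dots,N$, and the third refers to the path to that leaf.

**Lemma C.2 (realizing a plan).** *Let $H\ge18$ and $\tau\ge512b$. For every plan there is an admissible loss, depending only on the blocks in $\mathcal B$, with the following property. As long as the visits to $\mathcal B$ follow a path to a leaf of cost at most $2^{-23}H$, every iterate has gradient norm above $\delta$.*

*Proof.* We prescribe gradients on the tree, let BAdam generate the corresponding points, and apply Lemma C.1.

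**Step 1: directions.** Put $\ell=512\delta/L$ and $\gamma=\delta/\sqrt\rho$. Let $\ell_n=\ell$ on long levels and $\ell_n=\ell/\sqrt b$ on short levels. Let $\varepsilon_n=2L\ell_n/\tau$.

A *flat* vector has $q$ entries equal to $q^{-1/2}$ and all others zero. Choose $q$ so large that $\gamma$ and all $\varepsilon_n$ are at most $\lambda\sqrt q$. We use the following unit vectors, with pairwise disjoint supports.

- Each nonroot vertex $h$ has a flat *clock* $u_h$ in block $j(h)$.
- Each vertex $h$ on a long level has a standard basis vector $w_h$ and a flat vector $e_h$, both in block $z(h)$.

A vertex on a short level inherits $w_h$ and $e_h$ from its parent.

The *slope* of a direction is its coefficient in the negative gradient. Suppose a flat direction in the active block has had constant slope $s\le\lambda\sqrt q$ since the visit began. Then the iterate advances along it by between $\eta s/2$ and $\eta s$ per step. The upper bound also holds for slopes varying in $[0,s]$.

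**Step 2: gradients and points.** Let
$$
c(h)=\varepsilon_nu_h+\varepsilon_{n+1}\sum_{h'\text{ child of }h}u_{h'}
$$
for $h$ on level $n$, omitting the first term at the root. The prescribed gradient at $h$ is $g(h)=-c(h)-2\delta w_h-\gamma e_h$. Set $\theta(\text{root})=0$.

On an edge $h\to h'$ ending at level $n$, define
$$
\sigma=\langle u_{h'}+e_h,\theta-\theta(h)\rangle/\ell_n .
$$
Let $\psi_1$ and $\psi_2$ be $2\sigma$ and $2\sigma-1$, clipped to $[0,1]$. Prescribe
$$
-g=(1-\psi_1)\big(c(h)+2\delta w_h\big)+\psi_1\big(c(h')+2\delta w_{h'}\big)+\gamma\big((1-\psi_2)e_h+\psi_2e_{h'}\big). \tag{3}
$$
Run one visit to block $j(h')$ from $\theta(h)$ using these gradients, and call its endpoint $\theta(h')$. Interpolate the iterates linearly in a time variable in $[0,K]$.

The clock $u_{h'}$ has constant slope $\varepsilon_n$ on this edge, so it advances by at least $K\eta\varepsilon_n/2=\ell_n$. No coordinate decreases, because $g\le0$. Hence $\sigma\ge1$ at the endpoint, where (3) equals $g(h')$. This defines continuous maps $\theta$ and $g$ on the whole tree.

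The $w$-part of (3) has norm between $\sqrt2\delta$ and $2\delta$. The clock part has norm at most $2L\ell\sqrt{b+1}/\tau\le2\delta$, and the $e$-part has norm at most $\delta$. Thus
$$
\delta<\|g\|\le3\delta\quad\text{everywhere on the tree.} \tag{4}
$$

**Step 3: compatibility.** We establish three facts.

*(F1) Each coordinate of $\theta$ is nondecreasing away from the root, and the edges on which it moves lie on one root-to-leaf path.*

A clock $u_h$ can move only on the edge into the parent of $h$, the edge into $h$, and the edge out of $h$ that repeats $j(h)$. By (P1) and (P2), the vectors $w_h,e_h$ created at $h$ can move only on the catch out of $h$.

*(F2) Each coordinate of $g$ is monotone on every edge, and is nonconstant on at most two edges of any root-to-leaf path.*

This holds because $\sigma$ is nondecreasing on each edge. Along such a path, each slope is switched on at most once and off at most once.

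*(F3) On each edge, $g$ is an $(L/32)$-Lipschitz function of $\theta$.*

The map $\sigma$ is $(\sqrt2/\ell_n)$-Lipschitz, and $\|c(h')-c(h)\|\le(2L\ell/\tau)\sqrt{2b}$. The $w$- and $e$-parts change only if level $n$ is long. Also $\psi_1$ and $\psi_2$ never vary at the same time, and $\gamma\le\delta$. The Lipschitz constant is therefore at most $8Lb/\tau+8\delta/\ell\le L/32$.

For a point $p$ of the tree, let $f(p)=\int\langle g,d\theta\rangle$ along the path from the root to $p$. Take two points $p,p'$, and split the path between them into its pieces on distinct edges. By (F1), every coordinate of $\theta$ is monotone along this path. Hence the squared increments of $\theta$ over the pieces sum to at most $\|\theta(p)-\theta(p')\|^2$.

Let $W$ be the vector of total variations of the coordinates of $g$ along the path. By (F2), each coordinate varies on at most four pieces. Cauchy–Schwarz and (F3) give
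$$
\|W\|\le2\cdot\tfrac L{32}\|\theta(p)-\theta(p')\|.
$$
We have $\|g(p)-g(p')\|\le\|W\|$. By coordinatewise monotonicity,
$$
|f(p')-f(p)-\langle g(p),\theta(p')-\theta(p)\rangle|=\Big|\int_p^{p'}\langle g-g(p),d\theta\rangle\Big|\le\|W\|\,\|\theta(p')-\theta(p)\|.
$$
So the triples $(\theta(p),g(p),f(p))$ satisfy (2).

**Step 4: the decrease of $f$.** On an edge ending at level $n$, at most three clocks move, one from each of the levels $n-1,n,n+1$. A clock of level $m$ lowers $f$ by at most $K\eta\varepsilon_m^2=4L\ell_m^2/\tau$ on one edge. Along a path to a leaf, the clocks therefore contribute at most
$$
12L\ell^2(N_{\rm long}+N_{\rm short}/b)/\tau .
$$

Now consider a catch out of $h$. The slope of $e_h$ is at most $\gamma$, and it vanishes once the displacement along $e_h$ reaches $\ell$. This direction contributes at most $\gamma\ell$.

The slope of $w_h$ vanishes once $\sigma\ge1/2$. Until then, $e_h$ has constant slope $\gamma$ and advances at speed at least $\eta\gamma/2$. So $w_h$ has positive slope for a time at most $\ell/(\eta\gamma)$.

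This slope is nonincreasing during the visit. In a step that starts with slope $s$, the coordinate $w_h$ therefore has $\sqrt{\hat v}\ge s$ and $|\hat m|\le2\delta$. It lowers $f$ at a rate of at most
$$
s\cdot\frac{2\alpha\delta}{s+\lambda}\le\frac{4\alpha\delta^2}{2\delta+\lambda}\le4\eta\gamma^2 .
$$
Thus $w_h$ contributes at most $4\gamma\ell$, and a catch adds at most $5\gamma\ell$ in all.

Substituting $\ell$ and $\gamma$, the total decrease on the path to a leaf is at most $2^{22}\delta^2/L$ times its cost. This is at most $\Delta/2$ for the leaves in the statement.

**Step 5: extension.** Apply Lemma C.1 to all points with $f(p)\ge-\Delta/2$. Its remaining hypothesis follows from (4) and $H\ge18$. Since $f$ is nonincreasing away from the root, these points include the entire paths in the statement. By induction on the steps, BAdam on the resulting loss follows the prescribed iterates along those paths. Visits outside $\mathcal B$ do nothing. The claim follows from (4). ∎

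### C.3 Proofs of the lower bounds

*Proof of Theorem A.4.* We begin with the term $\rho/\tau$. Consider a *ramp* in one coordinate. It starts at value 0, has derivative $-2\delta$ until it reaches $-\Delta/2$, and then flattens with curvature $L$. It is admissible. On its linear part, a visit lowers it by
$$
4K\alpha\delta^2/(2\delta+\lambda)\le4\tau\delta^2/(L\rho).
$$
Let $T=\lfloor\rho H/(16\tau)\rfloor$. Place the ramp in a block whose expected number of visits in $T$ block-epochs is at most $T$. With probability at least $1/2$, there are at most $2T$ such visits, and then $T_\delta>T$. Thus $\mathcal T\ge\rho H/(32\tau)$. The ramp also shows $\mathcal T\ge1$.

If $\tau<1536$, then both $\tau$ and $\sqrt\rho$ are $O(\rho/\tau)$, and all three claims follow. Assume from now on that $\tau\ge1536$. To prove $\mathcal T\ge X/2$, it suffices to treat $X\ge1$ and find a loss with $\mathbb P(T_\delta>T)\ge1/2$ for $T=\lfloor X\rfloor$.

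(a) Let $\mathcal B$ consist of the two blocks with the fewest expected visits in $T$ block-epochs. With probability at least $1/2$, they receive at most $4T$ visits together. Use the full binary tree of depth $4T$, make all levels long, and hide in the block not just visited.

Every leaf has cost at most $8T/\min\{\tau,\sqrt\rho\}$. Lemma C.2 gives $\mathcal T\ge c\min\{\tau,\sqrt\rho\}H$. Combine this with the ramp bound and $\rho/\tau+\min\{\tau,\sqrt\rho\}\ge\sqrt\rho$.

(b) Take any $b=\min\{D,\lfloor\tau/512\rfloor\}\ge3$ blocks. The order restricted to them is again a sequence of permutations. Use the tree of its words of positive probability, up to length $bT$. Each positive level has a *position* in $\{1,\dots,b\}$ within its permutation. Declare positions $1,2,b$ long and the others short. Choose hiding blocks as follows.

- At the root and at positions $1$ and $b$, choose a block other than the last letter that has the least conditional probability of coming next.
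- At positions $2,\dots,b-1$, choose the first block of the current permutation.

Both rules of a plan hold. Catches can occur only on edges into positions 1 and 2, each with conditional probability at most $1/(b-1)$. Since $b\ge\min\{D,\tau/1024\}$, the expected cost is at most
$$
T\Big(\frac4\tau+\frac{2}{(b-1)\sqrt\rho}\Big)\le\frac{CT}{\min\{\tau,D\sqrt\rho\}} .
$$
Markov's inequality and Lemma C.2 give $\mathcal T\ge c\min\{\tau,D\sqrt\rho\}H$. Combine this with the ramp bound.

(c) Use the same plan. The next letter is determined and $b\ge3$, so there are no catches. The cost is at most $4T/\tau$, which gives $\mathcal T\ge c\tau H$. ∎

*Proof of Theorem A.7(b).* Use all $D$ blocks and the words of positive probability up to length $N$. Make all levels long. At level $n-1$, hide in a block attaining $p_n$. The expected cost is the sum in the statement, so Markov's inequality and Lemma C.2 apply. ∎

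## D One Loss for All Permutations

*Proof of Theorem A.6.* Let $C_1\ge1$ be an absolute constant, fixed in Step 2. If $\tau<6C_1$, the ramp gives $T_\delta\ge H/(8\tau)\ge c\tau H$ for every sequence of permutations. Otherwise put
$$
b=\min\{D,\lfloor\tau/(2C_1)\rfloor\}\ge3,\qquad \ell=\frac{C_1\delta}{L},\qquad T=\Big\lfloor\frac{bH}{32C_1+64}\Big\rfloor,\qquad N=bT .
$$
We take $H$ large enough that $T\ge1$ and $H\ge68$. The loss will depend only on blocks $1,\dots,b$.

**Step 1: the function.** Assign positions $1,\dots,b$ cyclically to the levels $1,\dots,N$. Level 0 and positions $1,2,b$ are long. For a long level $n$, let $n^+$ be the next long level, with $N^+=N+1$. Thus $n^+=n+1$ unless $n$ has position 2.

Let $\ell_n=\ell$ on long levels and $\ell_n=\ell/\sqrt b$ otherwise. Since $\delta\le\lambda$, we have $K\alpha=\tau\lambda/L\ge2\ell$. Define
$$
\varepsilon_n=\frac{\lambda\ell_n}{K\alpha-\ell_n}\le\frac{2L\ell_n}{\tau}.
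$$
A constant partial derivative $-\varepsilon_n$ moves a coordinate by exactly $\ell_n/K$ per step.

Block $i$ has coordinates $\ell_nx_{n,i}$ for $1\le n\le N$, and $\ell w_{n,i}$ for each long level $n$. All start at zero. Fix a nondecreasing $C^2$ function $S$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Set
$$
s_{n,i}=S(x_{n,i})+\mathbf 1\{n>1\text{ has position }1\}\,S(x_{n-1,i}-1),\qquad o_{n,i}=\sum_{j\ne i}s_{n,j}.
$$
Also set $o_{0,i}=1$, and $o_{n,i}=0$ for $n>N$. Along a trajectory, $s_{n,i}$ will record that visit $n$ went to block $i$, and $o_{n,i}$ that it went to another block. Define
$$
a_{n,i}=o_{n-1,i}(1-o_{n,i})(1-o_{n+1,i})(1-o_{n+2,i}),
$$
$$
\Phi_n=\sum_i\Big[-x_{n,i}+(1-a_{n,i})\frac{\sin2\pi x_{n,i}}{2\pi}\Big].
$$
For long $n$, define
$$
\Psi_n=\sum_io_{n,i}(1-o_{n^+,i})Q_{n,i},\qquad
Q_{n,i}=\begin{cases}s_{n-1,i}\sin w_{n,i},&n\text{ has position }2,\\ b^{-1}\sin(\sqrt b\,w_{n,i}),&\text{otherwise.}\end{cases}
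$$
Finally, let
$$
f=\sum_{n=1}^N\varepsilon_n\ell_n\Phi_n+4\delta\ell\sum_{n\text{ long}}\Psi_n .
$$
The dimension is $O(D+bN)=O(D^3H)$.

**Step 2: smoothness on a convex set.** Let $\Omega$ be given by $x\ge0$ and $\sum_ix_{n,i}\le2$ for all $n$, with $w$ free. We first differentiate in the variables $x,w$.

For $u\ge0$, the functions $S(u)$, $S(u-1)$ and their first derivatives are $O(u)$. Hence $\sum_i(s_{n,i}+\|\nabla s_{n,i}\|)=O(1)$ on $\Omega$. The Hessian of $o_{n,i}$ is diagonal with bounded entries. So every coefficient $1-a_{n,i}$ or $o_{n,i}(1-o_{n^+,i})$ has value, gradient norm and Hessian operator norm $O(1)$ on $\Omega$.

Apart from linear terms, $\Phi_n$ and $\Psi_n$ have the form $\sum_iP_iY_i$. Here $P_i$ is such a coefficient, and $Y_i$ depends only on block $i$ and has bounded Hessian. We have
$$
\nabla^2\sum_iP_iY_i=\sum_iY_i\nabla^2P_i+\sum_iP_i\nabla^2Y_i+R+R^\top,\qquad R=\sum_i\nabla P_i\nabla Y_i^\top .
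$$
The first sum has norm $O(1)$ because $\sum_i|Y_i|=O(1)$ on $\Omega$. The second has norm $O(1)$ because it is block diagonal. The vectors $\nabla Y_i$ are orthogonal, so $\|R\|^2=O(\sum_i\|\nabla Y_i\|^2)$.

We now pass to the actual coordinates.

- For $\Psi_n$, we have $\|R\|=O(1)$, and only variables of long levels occur. The Hessian of $4\delta\ell\Psi_n$ thus has norm $O(\delta/\ell)$.
- For $\Phi_n$, we have $\|R\|=O(\sqrt b)$, and the nonzero columns of $R$ belong to level $n$. Every scale is at least $\ell/\sqrt b$. The Hessian of $\varepsilon_n\ell_n\Phi_n$ thus has norm at most $\varepsilon_n\ell_n\,O(b/\ell^2+b/(\ell\ell_n))=O(Lb/\tau)$.

Both bounds are $O(L/C_1)$, with implied constants independent of $C_1$. Each variable occurs in $O(1)$ of the functions $\Phi_n,\Psi_n$. We can therefore fix $C_1$ so that $\|\nabla^2f\|\le L/16$ on $\Omega$.

**Step 3: the trajectory.** Fix any sequence of permutations, and let $j_1,\dots,j_N$ be its first $N$ visits to blocks $1,\dots,b$. A *run* is a maximal string of equal consecutive letters. Runs have length at most two, and the second letter of a run has position 1.

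Consider the point after $k$ steps of visit $m$. Put $i=j_m$, and let $n_0\in\{m-1,m\}$ be the start of the current run. We prove the following by induction on the steps.

- **(I1)** $x_{n_0,i}=m-n_0+k/K$. For each earlier run starting at $n$, the variable $x_{n,j_n}$ equals its length. All other $x$-variables vanish.
- **(I2)** $w_{n,j}=0$ unless $n<m$, the level $n$ does not have position 2, and $j=j_{n+1}$.

These hold initially and carry over from the end of one visit to the start of the next. Assume they hold at the current point. Then the point lies in $\Omega$, and
$$
s_{n,j}=\mathbf 1\{j=j_n\}\quad(n<m),\qquad s_{m,j}=S(k/K)\mathbf 1\{j=i\},\qquad s_{n,j}=0\quad(n>m).
$$

Among these functions, only $s_{m,i}$ can have nonzero gradient. It enters $f$ through $o_{m,j}$ for $j\ne i$, and possibly through $Q_{m+1,i}$. By (I1) and (I2), every term containing one of these has a vanishing sine factor. We may therefore treat all $s_{n,j}$ as constants when computing the gradient. This gives
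$$
\frac{\partial f}{\partial(\ell_nx_{n,j})}=\varepsilon_n\big[-1+(1-a_{n,j})\cos2\pi x_{n,j}\big],\qquad
\frac{\partial f}{\partial(\ell w_{n,j})}=4\delta\,o_{n,j}(1-o_{n^+,j})\frac{\partial Q_{n,j}}{\partial w_{n,j}} . \tag{5}
$$

For the active block, $o_{n,i}=1$ if $n=0$, or if $1\le n<m$ and $j_n\ne i$. Otherwise $o_{n,i}=0$. Since no run has length three, $a_{n,i}=\mathbf 1\{n=n_0\}$.

All $x$-variables other than $x_{n_0,i}$ are integers. So the first derivative in (5) equals $-\varepsilon_na_{n,j}$ for all $n,j$. Thus $x_{n_0,i}$ is the only $x$-variable that moves, and it advances by $1/K$. This preserves (I1).

The derivative in $w_{n,i}$ can be nonzero only if $n<m$ and either $n^+\ge m$ or $j_{n^+}=i$. If $n$ does not have position 2, this forces $j_{n+1}=i$. If $n$ has position 2, a nonzero derivative also requires $i=j_{n-1}$. Block $i$ would then occur twice in one permutation, which is impossible. This preserves (I2).

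**Step 4: the gradient stays large.** Suppose $m$ is short, and let $n$ be the level of position 2 in the current permutation. By (5), the derivative in $\ell w_{n,j_{n-1}}$ equals $4\delta$.

Suppose $m$ is long. Put $\sigma=S(k/K)$, and let $n$ be the long level with $n^+=m$.

- If $n$ has position 2, the derivative in $\ell w_{n,j_{n-1}}$ equals $4\delta(1-\sigma)$.
- Otherwise at least $b-2$ of the $w$-derivatives of level $n$ equal $4\delta(1-\sigma)/\sqrt b$.

In both cases, the $w$-derivatives of level $n$ have norm at least $4\delta(1-\sigma)/\sqrt3$. In the same way, those of level $m$ have norm at least $4\delta\sigma/\sqrt3$. Hence $\|\nabla f\|\ge2\delta/\sqrt3>\delta$ at every iterate.

**Step 5: extension.** On the trajectory, the sine terms of each $\Phi_n$ vanish. By (I2), at most $2T$ terms of the $\Psi_n$ are nonzero, and each has absolute value at most $1/b$. Since $\sum_n\ell_n^2\le4T\ell^2$ and $\tau\ge2C_1b$,
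$$
f\ge-2\sum_n\varepsilon_n\ell_n-\frac{8\delta\ell T}{b}\ge-\frac{16C_1T}{b}\cdot\frac{\delta^2}{L}.
$$

Next we bound $\|\nabla f\|^2$ from above. We have $a_{n,j}\in[0,1]$, and $a_{n,j}=0$ unless $m-2\le n\le m+1$. Also $\varepsilon_n\le\delta/b$. So the $x$-derivatives contribute at most $2\delta^2$.

At most two long levels satisfy $n\le m\le n^+$, and their $w$-derivatives contribute at most $16\delta^2$ each. The earlier levels contribute at most $2T$ terms of size at most $16\delta^2/b$. Later levels contribute nothing. Therefore
$$
f-\frac{\|\nabla f\|^2}{L}\ge-\frac{\delta^2}{L}\Big(34+(16C_1+32)\frac Tb\Big)\ge-\Delta .
$$

Collect the triples $(\theta,\nabla f(\theta),f(\theta))$ over all iterates of the first $T$ block-epochs and all sequences of permutations. They satisfy (2), by Step 2 and the convexity of $\Omega$. Since $f(0)=0$, Lemma C.1 gives one admissible loss with the same gradients at all these points. On this loss, every sequence of permutations has
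$$
T_\delta\ge T+1\ge c\min\{\tau,D\}H. \qquad\blacksquare
$$
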